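# A Short Proof of the Optimal Rates for Successive Omniscience with Randomly Distributed Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In successive omniscience, $\ell$ nested groups of users are served in $\ell$ rounds of lossless broadcasts. Each group must learn either the packets its members hold (the local problem) or all packets (the global problem). Heidarzadeh and Sprintson stated linear systems for the optimal rates when packets are divisible and randomly distributed, and proved the local statement for $\ell=2$. We give a short, self-contained proof of the local statement for every $\ell$. With high probability, an optimal first round teaches the packets of the first group to all users, so later rounds need no coding. A separate argument proves the global statement for every $\ell$. As in the original statements, the groups and the probability $0<p<1$ of holding a packet are fixed, the first group has at least two users, and the results hold with probability tending to $1$ as the number of packets grows.

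## I. Introduction

In *cooperative data exchange* (CDE) [1], users who each hold part of a set of packets broadcast to one another until everyone has the whole set. Courtade and Wesel [2] characterized the achievable rates by cut-set constraints and found the optimum for randomly distributed packets. Two-round versions followed, in which a subgroup must first learn its own packets [3] or all packets [4].

Heidarzadeh and Sprintson [5] extended these versions to $\ell$ rounds, under the names *successive local omniscience* (SLO) and *successive global omniscience* (SGO). For random instances they describe an optimal solution of each problem by a system of linear equations [5, Theorems 3 and 4]. They prove the SLO result for $\ell=2$ [5, Theorem 5], quote the SGO result for $\ell=2$ from [4], and defer the general proofs. Their argument imports two lemmas from [4], checks the second-round cut-set constraints in four cases with further sub-cases, and solves two dual linear programs.

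Later work gives algorithms for arbitrary instances. Li and Gastpar [6] solve SLO with undivided packets in polynomial time. Ding, Sadeghi and Rakotoarivelo [7] choose the groups so that the overall sum-rate stays minimal. We know of no published proof of the two statements of [5] for general $\ell$.

### A. Our Contributions

We prove the SLO statement for every $\ell$ (Theorem 1) from two observations.

- If the users outside the first group can also decode the first round, then each later round only has to send its new packets once, uncoded.
- A user can decode the first round if its missing packets can be shared out among their holders within the holders' rates. A random choice of holder balances the load by symmetry. The packets held by all the senders then absorb the remaining imbalance.

No cut-set constraint has to be verified, and no duality is used. Apart from the law of large numbers, the only estimate is that the running averages of $q,q^2,q^3,\dots$ decrease for $0<q<1$. We also prove the SGO statement for every $\ell$ (Theorem 2), using Hall's theorem and convexity. The proof of Theorem 1 does not depend on that part.

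Several ingredients are not new. Lemmas 1 and 2 are standard [2], [6], [8], and we include their proofs. The closest antecedent of the first observation is [6, Theorem 1], where a suitably structured code is shown to be decodable by any user holding enough packets. Our SLO lower bounds use the cuts that support the dual solutions in [5]. Our monotonicity and convexity facts are variants of [5, Lemma 2]. Keeping a flexible reserve is the familiar absorption idea of combinatorics.

## II. Problem Setup

There are $n$ users $N=\{1,\dots,n\}$ and a set $X$ of $k$ packets. User $i$ starts with $X_i\subseteq X$, where $\bigcup_i X_i=X$, and everyone knows who holds which packets. Each packet is split into $L$ chunks, where $L$ may be chosen freely. A chunk is an element of a finite field $\mathbb F$ with $|\mathbb F|>n$. A broadcast consists of one field element, is heard by all $n$ users, and has rate $1/L$. It may depend on the sender's packets and on earlier broadcasts.

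Fix $1<n_1<\dots<n_\ell=n$, and put $N_0=\emptyset$ and
$$N_l=\{1,\dots,n_l\},\qquad D_l=N_l\setminus N_{l-1},\qquad X^{(l)}=\bigcup_{i\in N_l}X_i .$$
The two problems are as follows.

- **SLO:** only $N_l$ may transmit in round $l$, after which every user in $N_l$ must know $X^{(l)}$.
- **SGO:** anyone may transmit in round $l$, after which every user in $N_l$ must know $X$.

Let $r_i^{(l)}$ be the rate of user $i$ in round $l$, and let $R_i^{(l)}=r_i^{(1)}+\dots+r_i^{(l)}$. A set as a subscript denotes a sum, as in $r_S^{(l)}=\sum_{i\in S}r_i^{(l)}$. We write $S\setminus j$ for $S\setminus\{j\}$ and $S\cup j$ for $S\cup\{j\}$. Achievable rates *solve* the problem if they minimize $(r_N^{(1)},\dots,r_N^{(\ell)})$ lexicographically.

For $S\subseteq N_l$, let $f_l(S)$ be the number of packets of $X^{(l)}$ that no user in $N_l\setminus S$ holds. Put $f=f_\ell$.

## III. Arbitrary Problem Instances

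The two lemmas of this section need no assumption on the sets $X_i$.

**Lemma 1.** *For each $l$, every SLO scheme satisfies*
$$R_S^{(l)}\ge f_l(S)\quad\text{for all } S\subsetneq N_l, \tag{1}$$
*and every SGO scheme satisfies*
$$R_S^{(l)}\ge f(S)\quad\text{whenever } N_{l-1}\subseteq S,\ N_l\not\subseteq S. \tag{2}$$

*Proof.* Take $j\in N_l\setminus S$. Let the contents of the packets counted on the right vary, and freeze all others. Neither $j$ nor any permitted sender outside $S$ holds a varying packet. By induction on time, everything $j$ hears through round $l$ is therefore determined by the broadcasts of $S$. Since $j$ recovers the varying packets, $S$ must send at least as many field elements as they contain. ∎

Now fix a list of broadcasts, specified only by their senders. Let $Z$ be a set of packets that includes all packets held by these senders. An *assignment* for user $j$ maps the chunks of $Z\setminus X_j$ to distinct broadcasts, each chunk to a broadcast whose sender initially holds it.

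**Lemma 2.** *If every user has an assignment, then there is one linear code with which every user recovers $Z$ from its own packets and the broadcasts used in its assignment.*

*Proof.* Let each broadcast be a linear combination of its sender's chunks, with distinct indeterminates as coefficients. After subtracting the chunks it knows, user $j$ has a square linear system for the chunks of $Z\setminus X_j$. Its determinant is a nonzero polynomial, because the assignment contributes a monomial that no other permutation does. The product of the $n$ determinants has degree at most $n<|\mathbb F|$ in each indeterminate. Hence some choice of coefficients in $\mathbb F$ makes all of them nonzero. ∎

Constraints (1) and (2), with nonnegativity and the restriction on senders, define the multi-objective linear programs of [5, Theorems 1 and 2]. Our lower bounds use only these constraints, and our codes satisfy them by Lemma 1. Thus the rates below solve those programs as well as the communication problems.

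## IV. Random Packet Distribution

Fix $0<p<1$ and put $q=1-p$. As in [2], the packets are distributed independently, and each user holds a given packet independently with probability $p$, conditioned on the packet having a holder. "With high probability" (w.h.p.) means with probability tending to $1$ as $k\to\infty$, with $p,n_1,\dots,n_\ell$ fixed.

Write $U\approx u$ if $U/K\to u$ in probability, where $K=k/(1-q^n)$. By the law of large numbers, the number of packets with a given nonempty set $H$ of holders is $\approx p^{|H|}q^{n-|H|}$. (If one discards unheld packets instead of conditioning, the same proofs work with $K=k$.)

For $l>1$ and $1\le h\le |D_l|$, let $N_{l,h}$ consist of the first $h$ users of $D_l$. For $i\in D_l$, let $Y_i$ be the set of packets in $X^{(l)}\setminus X^{(l-1)}$ whose highest-numbered holder in $D_l$ is $i$.

**Theorem 1** (the statement of [5, Theorems 3 and 5])**.** *For a random instance, w.h.p. the unique solution of*
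$$r^{(1)}_{N_1\setminus i}=|X^{(1)}\setminus X_i|\qquad (i\in N_1), \tag{3}$$
$$r^{(l)}_{N_{l,h}}=f_l(N_{l,h})\qquad (l>1,\ 1\le h\le |D_l|), \tag{4}$$
$$r^{(l)}_i=0\qquad (l\ge1,\ i\notin D_l) \tag{5}$$
*solves SLO. Its remaining entries are*
$$r_i^{(1)}=T-|X^{(1)}\setminus X_i|\quad (i\in N_1),\qquad\text{where } T=\frac1{n_1-1}\sum_{j\in N_1}|X^{(1)}\setminus X_j|, \tag{6}$$
$$r_i^{(l)}=|Y_i|\quad (l>1,\ i\in D_l). \tag{7}$$
*The minimum sum-rates are $T$ in round $1$ and $|X^{(l)}\setminus X^{(l-1)}|$ in round $l>1$.*

For SGO, let $a_i=|X\setminus X_i|$, and let $t(i)$ be the index with $i\in D_{t(i)}$. Put $w_1=n_1-1$ and $w_l=|D_l|$ for $l>1$. With $B_0=0$, define
$$B_l=\max_{j\in N_l}\big(a_{N_l\setminus j}+f(N_l\setminus j)\big),\qquad T_l=\frac{B_l-B_{l-1}}{w_l}. \tag{8}$$
Let $j_l$ be any maximizer in the definition of $B_l$.

**Theorem 2** (the statement of [5, Theorem 4], with its solution)**.** *For a random instance, w.h.p. the unique solution of*
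$$R^{(t(j_l))}_{N_l\setminus j_l}=f(N_l\setminus j_l)\qquad(1\le l<\ell), \tag{9}$$
$$R^{(t(i))}_{N\setminus i}=a_i\qquad(i\in N), \tag{10}$$
$$r_i^{(l)}=0\ \ (i\notin N_{l-1}),\qquad r_i^{(l)}=r_j^{(l)}\ \ (i,j\in N_{l-1})\qquad(l>1) \tag{11}$$
*solves SGO. Its remaining entries are*
$$r_i^{(1)}=T_{t(i)}-a_i\quad(i\in N),\qquad r_i^{(l)}=\frac{T_l-T_{l-1}}{n_{l-1}}\quad(l>1,\ i\in N_{l-1}), \tag{12}$$
*and the first $l$ rounds have total rate $T_l$.*

For $\ell=2$, formulas (6)–(7) are the closed form of [5, Theorem 5], since $|Y_i|$ is a difference of consecutive right sides of (4). Likewise, (12) is the closed form of [4, Theorem 2] quoted in [5, Theorem 6].

Theorem 1 also shows that, for every $\ell$, the total SLO rate divided by $k$ converges in probability to
$$\frac1{1-q^n}\left(\frac{n_1(q-q^{n_1})}{n_1-1}+q^{n_1}-q^n\right).$$
The expression in [5] divides the first term by $1-q^{n_1}$ instead, because [5, Lemma 1] gives fractions of $X^{(l)}$ rather than of $X$. This does not affect the theorems stated there.

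## V. Proofs

### A. Proof of Theorem 1

Take $L=n_1-1$, so that the numbers $Lr_i^{(1)}$ given by (6) are integers. All the probability is in the following lemma.

**Lemma 3.** *W.h.p. the rates (6) are positive, and a first round at these rates has an assignment for every user $j\in N$, with $Z=X^{(1)}$.*

*Proof.* The numbers
$$\mu_b=\frac{q(1-q^b)}{b}=p\cdot\frac{q+q^2+\dots+q^b}{b}$$
are positive and strictly decreasing in $b$. Fix $j\in N$, and put
$$A=N_1\setminus j,\qquad b=|A|\in\{n_1-1,\ n_1\},\qquad W=X^{(1)}\setminus X_j .$$
A packet is in $W$ exactly when $j$ lacks it and someone in $A$ holds it, so $|W|\approx b\mu_b$. Applying this to the users of $N_1$ in (6) gives $r_i^{(1)}\approx\mu_{n_1-1}>0$ for every $i\in N_1$.

The users in $A$ have enough broadcasts in total: w.h.p.
$$r_A^{(1)}\ge |W|. \tag{13}$$
For $j\in N_1$, (6) makes this an equality. For $j\notin N_1$, it follows from $\mu_{n_1-1}>\mu_{n_1}$.

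Set aside the packets of $W$ that *all* users in $A$ hold. Their number is $\approx qp^b$. Give each other packet of $W$, independently, to a uniformly random one of its holders in $A$. By symmetry and the law of large numbers, the number of packets given to each $i\in A$ is
$$\approx\ \mu_b-\frac{qp^b}{b}\ <\ \mu_{n_1-1}.$$
So w.h.p. each $i$ gets fewer than $r_i^{(1)}$ packets, and their chunks can be mapped to distinct broadcasts of $i$.

By (13), enough broadcasts of $A$ remain for the chunks that were set aside. Any of them will do, since every user in $A$ holds those chunks. Thus an assignment for $j$ exists w.h.p., and a union bound over the $n$ users finishes the proof. ∎

*Solution of the system.* Summing (3) over $i$ gives $r^{(1)}_{N_1}=T$, and it follows that (3) is equivalent to (6). The packets counted by $f_l(N_{l,h})$ form the disjoint union of the $Y_i$ with $i\in N_{l,h}$. Hence (4) is equivalent to (7).

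*Feasibility.* By Lemmas 2 and 3, w.h.p. there is a first round at the rates (6) after which all $n$ users know $X^{(1)}$. In round $l>1$, each $i\in D_l$ broadcasts $Y_i$ uncoded. These sets partition $X^{(l)}\setminus X^{(l-1)}$, so after round $l$ everyone knows $X^{(l)}$.

*Optimality.* Consider any SLO scheme. Summing (1) for $l=1$ over the sets $S=N_1\setminus i$, $i\in N_1$, gives $r_N^{(1)}\ge T$. For $l>1$, the users in $D_l$ are silent before round $l$, so (1) with $S=D_l$ gives
$$r_N^{(l)}\ge R^{(l)}_{D_l}\ge |X^{(l)}\setminus X^{(l-1)}|.$$
Our scheme attains all these bounds at once. ∎

### B. Proof of Theorem 2

For numbers $\tau_1,\dots,\tau_\ell$, a set $S\subsetneq N$ and a user $j\notin S$, put
$$\Phi_\tau(S,j)=\sum_{i\in S\cup j}\tau_{t(i)}-\tau_1-a_S .$$
Grouping the users of $N_l$ by the value of $t(i)$ gives
$$\Phi_\tau(N_l\setminus j,\ j)=\sum_{h\le l}w_h\tau_h-a_{N_l\setminus j}\qquad(j\in N_l). \tag{14}$$
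By (8), $\sum_{h\le l}w_hT_h=B_l$. Also $B_\ell=a_N$, because $f(N\setminus j)=a_j$.

*Solution of the system.* Under (11), user $i$ is silent in rounds $2,\dots,t(i)$. So any solution of (10)–(11) has the form (12), with $\tau_l=R_N^{(l)}$ in place of $T_l$.

Now take any rates that satisfy (11) and have the form (12), with arbitrary numbers $\tau_l$ in place of $T_l$. If $j\notin S$ and $N_{t(j)-1}\subseteq S$, then all transmissions in rounds $2,\dots,t(j)$ come from $S$. Therefore
$$R_S^{(t(j))}=r_S^{(1)}+\tau_{t(j)}-\tau_1=\Phi_\tau(S,j). \tag{15}$$
By (14) and (15), equation (9) says that $\sum_{h\le l}w_h\tau_h=B_l$ for $l<\ell$, and (10) says the same for $l=\ell$. These equations hold exactly when $\tau_l=T_l$ for all $l$. This proves existence and uniqueness, and shows that the solution has $R_N^{(l)}=T_l$.

*Feasibility.* We have $f(S)\approx g(|S|)$, where $g(s)=q^{n-s}-q^n$ is strictly increasing and strictly convex, with $g(0)=0$. Let $G$ be the piecewise linear interpolant of $g$ at the nodes $0,n_1-1,\dots,n_\ell-1$. Its pieces have lengths $w_1,\dots,w_\ell$ and slopes $0<c_1<\dots<c_\ell$. Moreover $G\ge g$, with equality only at the nodes.

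Since $a_i\approx g(n-1)$, definition (8) gives
$$B_l\approx(n_l-1)\,g(n-1)+g(n_l-1),\qquad T_l\approx g(n-1)+c_l .$$
In particular, the rates in (12) are positive w.h.p.

Each constraint in (2) has the form $R_S^{(t(j))}\ge f(S)$, with $j\notin S$ and $N_{t(j)-1}\subseteq S$. It is trivial if $S=\emptyset$. If $S\cup j=N_l$ for some $l$, then (14), (15) and (8) give
$$R_S^{(t(j))}=B_l-a_S\ge f(S).$$
In every other case, put $s=|S|$. By (15),
$$R_S^{(t(j))}\approx\sum_{i\in S\cup j}c_{t(i)}-c_1\ \ge\ \sum_{i=2}^{s+1}c_{t(i)}\ =\ G(s)\ \ge\ g(s).$$
The first inequality holds because $c_{t(i)}$ is nondecreasing in $i$. The equality holds because $G$ has slope $c_{t(i)}$ on $[i-2,i-1]$.

If $s$ is not a node, the last inequality is strict. If $s=n_l-1$, the first is strict, because $S\cup j\ne N_l$. So w.h.p. all of (2) holds.

To obtain a code, let $L$ be a common denominator of the rates, and fix a user $j$. Let $C$ be any set of chunks that $j$ lacks, and let $S$ be the set of users holding at least one of them. The least $l$ with $N_l\not\subseteq S$ is at most $t(j)$, so
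$$|C|\le Lf(S)\le LR_S^{(l)}\le LR_S^{(t(j))}.$$
The right side counts the broadcasts in rounds $1,\dots,t(j)$ whose sender holds a chunk of $C$. Hall's theorem states that one side of a finite bipartite graph can be matched into the other if each of its subsets $C$ has at least $|C|$ neighbors. It thus gives an assignment for $j$ within those rounds. Lemma 2, with $Z=X$, provides the code.

*Optimality.* Take any nonnegative rates satisfying (2), and let $\tau_l=R_N^{(l)}$. The constraint for $S=N\setminus i$ gives $R_i^{(t(i))}\le\tau_{t(i)}-a_i$.

Fix $l$, and put $j=j_l$ and $S=N_l\setminus j$. A transmission made by $i\in S$ up to round $t(j)$ lies in rounds $1,\dots,t(i)$ or in rounds $2,\dots,t(j)$. Hence
$$f(S)\le R_S^{(t(j))}\le\sum_{i\in S}R_i^{(t(i))}+\tau_{t(j)}-\tau_1\le\Phi_\tau(S,j).$$
By (14) and (8), this says
$$\sum_{h\le l}w_h\tau_h\ \ge\ B_l\ =\ \sum_{h\le l}w_hT_h .$$
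So if $\tau_h=T_h$ for all $h<l$, then $\tau_l\ge T_l$. This is lexicographic optimality. ∎
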